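\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bigO}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\bOt}[1]{\widetilde{\mathcal{O}}\!\left(#1\right)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Entropy estimation with plain Grover iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gily\'en and Li proved that, in the purified query model, the entropy of a
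distribution on $n$ points can be estimated within $\eps$ using
$\bOt{\sqrt n/\eps^{1.5}}$ queries, and that of an $n$-dimensional density
operator using $\bOt{n/\eps^{1.5}}$ queries. Their proof and its later
improvements rely on quantum singular value transformation and on bounded
polynomial approximations. We give a short proof that uses neither. Up to a
known constant, the entropy is exactly $\sum_{k\ge2}\frac{2k}{k^2-1}F_k$, where
$F_k$ is the squared length of the average of $k$ consecutive Grover iterates of
a fixed state. All terms are nonnegative and the tail is bounded by a telescoping
sum, so one run of amplitude estimation proves both bounds, with fewer logarithmic
factors. Estimating the same sum in blocks gives the more recent bounds
$\bOt{\sqrt n/\eps}$ and $\bOt{n/\eps}$, with no factor of $\log n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Entropy is one of the basic statistics of an unknown distribution. Estimating it
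from samples requires a number of samples almost linear in the size $n$ of the
domain. A quantum computer that can run the sampling process coherently, forwards
and backwards, needs only about $\sqrt n$ runs.

\citet{GL} obtained this speed-up with precision dependence $\eps^{-1.5}$ and
extended it to density operators. They encode the square roots of the
probabilities as singular values, construct a bounded polynomial close to the
logarithm, and apply it by quantum singular value transformation (QSVT). Much of
the work is done by two imported results of \citet{GSLW}: the existence of the
polynomial, and the existence of a circuit that implements it. The subsequent
improvements add further machinery to these two results. This leads us to ask:
\begin{quote}
\emph{Can the same bounds be reached with nothing beyond Grover's rotation and
amplitude estimation?}
\end{quote}
We show that they can.

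\subsection{Problem statements}

Logarithms are natural unless a base is shown, and $n\ge2$. We identify a
distribution $p$ on $[n]=\{1,\dots,n\}$ with the density operator
$\sum_ip_i\proj i$, and write $\nrm{\cdot}_2$ for the Hilbert--Schmidt norm. The
input model is that of \citet{GL}.

\begin{definition}[Purified quantum query-access]\label{def:access}
An oracle for a density operator $\rho=\sum_ip_i\proj{\psi_i}$ on $B=\C^n$ is a
unitary $U$ such that
\[
U\ket0_A\ket0_B=\ket\Psi=\sum_i\sqrt{p_i}\,\ket{\phi_i}_A\ket{\psi_i}_B,
\]
where $(\ket{\phi_i})$ and $(\ket{\psi_i})$ are orthonormal families and $A$ has
any finite dimension. A query is one use of $U$ or $U^\dagger$. In the
\emph{classical case} we are promised that $\ket{\psi_i}=\ket i$. In the
\emph{quantum case} there is no promise.
\end{definition}

\begin{definition}[Entropy estimation]
Given such an oracle and $\eps\in(0,1)$, output a number that, with probability
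at least $2/3$, is within $\eps$ of $H(\rho)=\sum_ip_i\ln(1/p_i)$.
\end{definition}

Sums over $i$ always run over the at most $n$ indices with $p_i>0$. To treat the
two cases together we put
\[
d:=\begin{cases}1&\text{in the classical case,}\\ n&\text{in the quantum case,}\end{cases}
\qquad\qquad N:=nd .
\]
Thus $\sqrt N$ is $\sqrt n$ for Shannon entropy and $n$ for von Neumann entropy.

\subsection{Contributions}

We take the main theorem of \citet{GL} to be their entropy estimator, which is
their Theorem~12 for distributions and their Theorem~13 for density operators.
\begin{itemize}
\item Theorem~\ref{thm:main} estimates the entropy with
$\bigO{\sqrt N\eps^{-1.5}\log(n/\eps)}$ queries, which implies both statements,
including their logarithmic factors. The only facts we import are amplitude
estimation and the power series of $\ln(1-z)$.
\item Theorem~\ref{thm:blocks} uses the same circuit to reach
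$\bOt{\sqrt N/\eps}$. These exponents are known from more involved algorithms. Our
logarithmic factors depend on $\eps$ alone, so constant precision costs
$\bigO{\sqrt n}$ and $\bigO{n}$ queries, respectively. We have not seen this
stated before.
\item For completeness, Theorem~\ref{thm:l2} derives the other two theorems of
\citet{GL}, on $\ell^2$-closeness, from the same starting state. There the argument
is that of \citet{LWL}, applied also to density operators, and we do not claim to
simplify it further.
\end{itemize}
Table~\ref{tab:results} compares the entropy bounds and the tools behind them.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|p{3.9cm}|}
\hline
 & Shannon & von Neumann & Tools besides amplitude estimation\\ \hline\hline
\citet{LW} & $\bOt{\sqrt n/\eps^2}$ & -- & quantum mean estimation\\ \hline
\citet{GL} & $\mathcal O\big(\frac{\sqrt n}{\eps^{1.5}}\Lambda^{1.5}\log\frac{\log n}{\eps}\big)$
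 & $\bOt{n/\eps^{1.5}}$ & QSVT, bounded polynomials\\ \hline
\citet{SJ} & $\bOt{\sqrt n/\eps}$ & -- & these two, and singular value separation\\ \hline
\citet{CGLWW} & $\mathcal O\big(\frac{\sqrt n}{\eps}\Lambda^{4.5}\big)$ & --
 & these two, and gapped phase estimation\\ \hline
\citet{HLZWZ} & -- & $\bOt{n/\eps}$ & these two, and variable-time estimation\\ \hline\hline
Theorem~\ref{thm:main} & $\mathcal O\big(\frac{\sqrt n}{\eps^{1.5}}\Lambda\big)$
 & $\mathcal O\big(\frac{n}{\eps^{1.5}}\Lambda\big)$ & Grover's rotation\\ \hline
Theorem~\ref{thm:blocks} & $\mathcal O\big(\frac{\sqrt n}{\eps}L^2\log 2L\big)$
 & $\mathcal O\big(\frac{n}{\eps}L^2\log 2L\big)$ & Grover's rotation\\ \hline
\end{tabular}
\caption{Query complexity of entropy estimation, with $\Lambda=\log(n/\eps)$ and
$L=\log_2(2/\eps)$.}
\label{tab:results}
\end{table}

\subsection{Techniques}

Write $p_i/d=\sin^2\theta_i$. Two reflections produce a rotation by $2\theta_i$,
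so the functions $\sin^2(k\theta_i)$ are directly available as probabilities. We
therefore expand $x\ln(1/x)$, at $x=\sin^2\theta$, in these functions. Three
features of the expansion make the proof short.
\begin{enumerate}
\item The term $k=1$ is linear in $x$. Its sum over $i$ is a known constant.
\item The other coefficients, $2/(k^3-k)$, are positive. Choosing $k$ at random
then implements the sum, and no QSVT is needed.
\item The truncation error is uniform in $x$, so small probabilities need no
separate treatment.
\end{enumerate}

The ingredients have precedents. The expansion is the Chebyshev series of
$x\ln x$, which \citet{WBS} used, with its truncation bound, to compute entropies
of large matrices classically. Our two projectors are essentially those behind
the encodings of \citet{GL}; the form we use for density operators also appears in
\citet[Eq.~(11)]{XGWL}. Implementing a Chebyshev series through powers of a
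product of reflections is familiar from \citet{CKS}. What we add is the reading of
this series as a positive combination of acceptance probabilities,
Eq.~\eqref{eq:entropy}, and the proofs that follow from it.

\subsection{Related works on entropy estimation}

\paragraph{Classical algorithms.}
The sample complexity of Shannon entropy estimation is
$\Theta\big(\frac{n}{\eps\log n}+\frac{\log^2n}{\eps^2}\big)$ \citep{JVHW,WY}. For
an explicitly given density matrix, \citet{WBS} and \citet{KDSGD} combine the
Chebyshev series with randomized trace estimation.

\paragraph{Quantum algorithms.}
\citet{LW} estimate the probability of a sampled element and average its
logarithm with the mean estimator of \citet{Mon}. This avoids QSVT, but it applies
only to classical distributions and does not reach the precision dependence of
\citet{GL}. \citet{CLW} and \citet{WZW} estimate von Neumann entropy through
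approximate Fourier series in $\rho$, the latter by sampling the terms according
to their weights. These methods simulate the evolution generated by $\rho$ and
assume a lower bound on its nonzero eigenvalues.

The dependence $1/\eps$ is due to \citet{SJ} for Shannon entropy, with another
proof by \citet{CGLWW}. For von Neumann entropy it is due to \citet{HLZWZ}, who
more generally obtain $\bOt{r/\eps}$ for rank $r$. These algorithms coherently
sort the spectrum into scales, and exploit the small mass of the expensive scales.
Theorem~\ref{thm:blocks} borrows that trade-off, but it only has to partition the
summation index $k$. On the other side, \citet{BKT} prove a lower bound of
$\widetilde\Omega(\sqrt n)$ for Shannon entropy, which \citet{SJ} extend to
$\widetilde\Omega(\sqrt n/\eps)$, and \citet{Wang} proves
$\widetilde\Omega(n/\sqrt\eps+1/\eps)$ for von Neumann entropy.

\subsection{Organization of the paper}

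Section~\ref{sec:prelim} states amplitude estimation and the series.
Section~\ref{sec:entropy} proves the entropy bounds, and Section~\ref{sec:l2}
treats $\ell^2$-closeness. Section~\ref{sec:open} lists two questions.
Appendix~\ref{apx:series} contains the short derivation of the series.

\section{Preliminaries}\label{sec:prelim}

\subsection{Amplitude estimation}

\begin{theorem}[{\citealp[Theorem~12]{BHMT}}]\label{thm:AE}
Let $V$ be a unitary, $\Pi$ an orthogonal projector, and $a=\nrm{\Pi V\ket0}^2$.
For every integer $M\ge1$ there is an algorithm that uses $V$, $V^\dagger$ and the
controlled reflection $I-2\Pi$ a total of $\bigO M$ times and outputs
$\tilde a\in[0,1]$ such that, with probability at least $8/\pi^2$,
\begin{equation}\label{eq:AE}
|\tilde a-a|\le\frac{2\pi\sqrt a}{M}+\frac{\pi^2}{M^2}.
\end{equation}
\end{theorem}

The right-hand side is at most $17/M$. For $\delta\le1/3$, the median of
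$\bigO{\log(1/\delta)}$ independent runs satisfies \eqref{eq:AE} with probability
at least $1-\delta$.

Controlled queries are never needed. Whenever we, or the algorithm of
Theorem~\ref{thm:AE}, control an operation involving the oracle, it is a product
of factors $XYX^\dagger$ in which $Y$ makes no queries, and it is enough to
control $Y$.

\subsection{A series for \texorpdfstring{$x\ln(1/x)$}{x ln(1/x)}}

The following is the Chebyshev series used by \citet{WBS}, in trigonometric form.
We prove it in Appendix~\ref{apx:series}.

\begin{lemma}\label{lem:series}
If $x=\sin^2\theta$ with $0<\theta\le\pi/2$, then
\[
x\ln\frac1x=\Big(\ln4-\frac32\Big)x+\sum_{k\ge2}\frac{2\sin^2(k\theta)}{k^3-k}.
\]
\end{lemma}

\section{Entropy estimation}\label{sec:entropy}

\subsection{Averages of Grover iterates}\label{sec:grover}

Add two registers $C,D\cong\C^n$, and let
$\ket\Phi=n^{-1/2}\sum_{j=1}^n\ket j\ket j$. Define a projector $Q$ on $BC$ and
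unit vectors $\ket{e_i}$ in its range by
\begin{align*}
\text{classical case:}&& Q&=\sum_{j=1}^n\proj{j}_B\otimes\proj{j}_C,&
 \ket{e_i}&=\ket{\phi_i}_A\ket i_B\ket i_C\ket i_D,\\
\text{quantum case:}&& Q&=\proj\Phi_{BC},&
 \ket{e_i}&=\ket{\phi_i}_A\ket\Phi_{BC}\ket{\psi_i}_D .
\end{align*}
Operators act as the identity on registers that are not shown. In both cases put
\[
P:=\proj\Psi_{AB},\qquad G:=(2Q-I)(I-2P),\qquad \ket s:=\sum_i\sqrt{p_i}\ket{e_i}.
\]
The Grover iterate $G$ costs two queries, since
$I-2P=U(I-2\proj0_{AB})U^\dagger$. The state $\ket s=TU\ket0$ costs one. In the
classical case $T$ copies the basis label in $B$ to $C$ and $D$. In the quantum
case $T$ swaps $B$ with $D$ and then prepares $\ket\Phi$ on $BC$.

\begin{lemma}\label{lem:grover}
Define $\theta_i\in(0,\pi/2]$ by $\sin^2\theta_i=p_i/d$. For every $k\ge1$,
\[
F_k:=\Big\lVert\frac1k\sum_{t=0}^{k-1}G^t\ket s\Big\rVert^2
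=\frac{d}{k^2}\sum_i\sin^2(k\theta_i)\le\frac N{k^2}.
\]
\end{lemma}

\begin{proof}
Let $\ket{f_i}=\ket\Psi_{AB}\ket{\bar\psi_i}_C\ket{\psi_i}_D$, where the bar
denotes entrywise complex conjugation. Then
\begin{equation}\label{eq:plane}
P\ket{e_i}=\sqrt{p_i/d}\,\ket{f_i},\qquad Q\ket{f_i}=\sqrt{p_i/d}\,\ket{e_i}.
\end{equation}
This is immediate in the classical case. In the quantum case it follows from
$(\bra{\psi_i}\otimes I)\ket\Phi=\ket{\bar\psi_i}/\sqrt n$ and
$\bra\Phi(\ket{\psi_l}\ket{\bar\psi_i})=\delta_{il}/\sqrt n$.

So on the real span of $\ket{e_i}$ and $\ket{f_i}$, the operators $Q$ and $P$ are
the projectors onto these two unit vectors, whose inner product is $\sin\theta_i$.
On this plane $G$ is a product of reflections in two lines at angle $\theta_i$,
that is, a rotation by $2\theta_i$. (If $\theta_i=\pi/2$, the span is a line on
which $G=-I$, and the next formula still holds.) Hence
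\[
\Big\lVert\sum_{t=0}^{k-1}G^t\ket{e_i}\Big\rVert^2
=\Big|\sum_{t=0}^{k-1}\mathrm e^{2\mathrm i t\theta_i}\Big|^2
=\frac{\sin^2(k\theta_i)}{\sin^2\theta_i}=\frac d{p_i}\sin^2(k\theta_i).
\]
Register $D$ makes the planes for different $i$ orthogonal, so multiplying by
$p_i/k^2$ and summing over $i$ gives $F_k$.
\end{proof}

\subsection{Classical distributions and density matrices with purified query-access}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$, entropy estimation can be solved with
$\bigO{\frac{\sqrt n}{\eps^{1.5}}\log\frac n\eps}$ queries in the classical case,
and with $\bigO{\frac{n}{\eps^{1.5}}\log\frac n\eps}$ queries in the quantum case.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:series} to $x=p_i/d$, multiply by $d$, and sum over $i$. The
left-hand side becomes $H(\rho)+\ln d$, so Lemma~\ref{lem:grover} gives the exact
formula
\begin{equation}\label{eq:entropy}
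H(\rho)=c+\sum_{k\ge2}w_kF_k,\qquad\text{where}\quad
c:=\ln\frac4d-\frac32,\quad w_k:=\frac{2k}{k^2-1}\le\frac3k .
\end{equation}
For $K:=\lceil\sqrt{2N/\eps}\,\rceil$, the bound $F_k\le N/k^2$ gives
\begin{equation}\label{eq:tail}
0\le\sum_{k>K}w_kF_k\le N\sum_{k>K}\Big(\frac1{(k-1)k}-\frac1{k(k+1)}\Big)
=\frac N{K(K+1)}\le\frac\eps2 .
\end{equation}

It remains to estimate a finite sum. For a nonempty set
$J\subseteq\{2,\dots,K\}$ let $W_J=\sum_{k\in J}w_k$, and let
$\ket{u_k}=k^{-1/2}\sum_{t=0}^{k-1}\ket t$. Consider the following circuit.
\begin{enumerate}
\item Prepare $\sum_{k\in J}\sqrt{w_k/W_J}\,\ket k\ket{u_k}\ket s$.
\item If the second register holds $t$, apply $G^t$ to the third register.
\item Accept on the projector $\sum_{k\in J}\proj k\otimes\proj{u_k}\otimes I$.
\end{enumerate}
Step 2 consists of $\max J-1$ controlled copies of $G$, the $m$-th acting when
$t\ge m$. The circuit therefore makes fewer than $2\max J$ queries. In branch $k$,
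projecting onto $\ket{u_k}$ leaves the vector $\frac1k\sum_{t<k}G^t\ket s$, so the
acceptance probability is
\begin{equation}\label{eq:accept}
a_J=\frac1{W_J}\sum_{k\in J}w_kF_k .
\end{equation}

Take $J=\{2,\dots,K\}$, so that $W_J\le3\ln K$. Run amplitude estimation with
$M=\lceil34W_J/\eps\rceil$ and output $c+W_J\tilde a_J$. With probability at least
$8/\pi^2>2/3$ we have $W_J|\tilde a_J-a_J|\le\eps/2$. By
\eqref{eq:entropy}--\eqref{eq:accept} the output is then within $\eps$ of
$H(\rho)$. The number of queries is
$\bigO{KM}=\bigO{\sqrt N\eps^{-1.5}\log(n/\eps)}$.
\end{proof}

\subsection{Improving the dependence on the precision}

This subsection is not needed for the theorem of Gily\'en and Li. The $k$-th term
of \eqref{eq:entropy} costs $\bigO k$ queries, but its amplitude is at most
$\sqrt N/k$, and \eqref{eq:AE} is more accurate for small amplitudes. The two
effects cancel when we estimate terms with comparable $k$ together.

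\begin{theorem}\label{thm:blocks}
Let $\eps\in(0,1)$ and $L=\log_2(2/\eps)$. Entropy estimation can be solved with
$\bigO{\frac{\sqrt N}{\eps}L^2\log(2L)}$ queries.
\end{theorem}

\begin{proof}
Partition $\{2,\dots,K\}$ into the blocks
$J_j=\{k\ge2: 2^{-j}K<k\le2^{1-j}K\}$, $j\ge1$, omitting the empty ones. Write
$W_j$ and $a_j$ for $W_{J_j}$ and $a_{J_j}$. A block with least element $k_0$ lies
in $[k_0,2k_0)$, so $W_j\le3$. Put
\[
b_j:=\min\{1,2^j\sqrt\eps\},\qquad \lambda_j:=(L+j)^2/L .
\]
By \eqref{eq:accept} and Lemma~\ref{lem:grover},
$a_j\le\min\{1,4^jN/K^2\}\le b_j^2$. Also $b_j^2\ge\eps$, $\lambda_j\ge1$, and
$\sum_{j\ge1}1/\lambda_j\le L\int_L^\infty y^{-2}\,dy=1$.

Estimate $a_j$ with $M_j=\lceil40\lambda_jb_j/\eps\rceil$, taking the median of
$\bigO{\log(L+j)}$ runs. Except with probability $1/(3\lambda_j)$,
\[
|\tilde a_j-a_j|\le\frac{2\pi\eps}{40\lambda_j}
+\frac{\pi^2\eps^2}{1600\lambda_j^2b_j^2}
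\le\Big(\frac{\pi}{20}+\frac{\pi^2}{1600}\Big)\frac\eps{\lambda_j}
\le\frac\eps{6\lambda_j}.
\]
With probability at least $2/3$ all these bounds hold, and then
$\sum_jW_j|\tilde a_j-a_j|\le\eps/2$. Together with \eqref{eq:tail}, this shows
that $c+\sum_jW_j\tilde a_j$ is within $\eps$ of $H(\rho)$.

The circuit for block $j$ makes $\bigO{2^{-j}K}$ queries, and
$2^{-j}b_j/\sqrt\eps\le\min\{1,2^{L-j}\}$. So the total number of queries is
\[
\mathcal O\Big(\sum_j2^{-j}KM_j\log(L+j)\Big)
=\mathcal O\Big(\frac{\sqrt N}\eps\sum_{j\ge1}\min\{1,2^{L-j}\}\,\lambda_j\log(L+j)\Big).
\]
In the last sum each term with $j\le L$ is $\bigO{L\log(2L)}$. Because of the
factor $2^{L-j}$, the remaining terms add up to $\bigO{L\log(2L)}$.
\end{proof}

\section{Robust testers for \texorpdfstring{$\ell^2$}{l2}-closeness}\label{sec:l2}

The next statement implies Theorems~14 and~15 of \citet{GL}. Its classical part,
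including the circuit, is due to \citet{LWL}. The SWAP-test argument at the end
is the one used by \citet{GL}.

\begin{theorem}\label{thm:l2}
Given oracles for $\rho$ and $\sigma$, and $\eps,\nu\in(0,1)$, one can distinguish
$\nrm{\rho-\sigma}_2\ge\eps$ from $\nrm{\rho-\sigma}_2\le(1-\nu)\eps$ with
probability at least $2/3$ using $\bigO{\frac1{\nu\eps}}$ queries in the classical
case, and $\bigO{\frac1\nu\min\big\{\frac{\sqrt n}\eps,\frac1{\eps^2}\big\}}$
queries in the quantum case.
\end{theorem}

\begin{proof}
After adding idle ancillas, the oracles $U_\rho$ and $U_\sigma$ act on the same
registers $AB$. Let $R_\rho=U_\rho^\dagger TU_\rho$, with $T$ as in
Section~\ref{sec:grover}. The first identity in \eqref{eq:plane} gives
\[
\bra0_{AB}R_\rho\ket0_{ABCD}=\frac1{\sqrt d}\sum_ip_i\ket{\bar\psi_i}\ket{\psi_i}
=\frac1{\sqrt d}\sum_{j=1}^n\ket j\otimes\rho\ket j ,
\]
and likewise for $\sigma$. Prepare a control qubit in $(\ket0-\ket1)/\sqrt2$, and
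apply $R_\rho$ or $R_\sigma$ according to its value. Accept if the control is in
$(\ket0+\ket1)/\sqrt2$ and $AB$ is in $\ket0$. The acceptance probability $a$
satisfies $\sqrt a=\nrm{\rho-\sigma}_2/(2\sqrt d)$.

Now \eqref{eq:AE} implies $|\sqrt{\tilde a}-\sqrt a|\le3\pi/M$. Indeed, if
$\sqrt a\ge\pi/M$ we divide \eqref{eq:AE} by $\sqrt a$, and otherwise both square
roots are at most $2\pi/M$. The two cases are $\nu\eps/(2\sqrt d)$ apart in
$\sqrt a$, so $M=\mathcal O(\sqrt d/(\nu\eps))$ separates them.

For the remaining bound, the SWAP test \citep{BCWW} on $\rho\otimes\sigma$ accepts
with probability $(1+\Tr\rho\sigma)/2$. Amplitude estimation thus yields each of
$\Tr\rho^2$, $\Tr\rho\sigma$ and $\Tr\sigma^2$ within $\nu\eps^2/10$, with failure
probability at most $1/9$, from $\bigO{1/(\nu\eps^2)}$ queries. This determines
$\nrm{\rho-\sigma}_2^2$ within $0.4\,\nu\eps^2$, while its values in the two cases
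differ by at least $\nu\eps^2$.
\end{proof}

\section{Future work and open questions}\label{sec:open}

\begin{itemize}
\item If $\rho$ has rank at most $r$, then Lemma~\ref{lem:grover} holds with
$N=rd$, and Theorem~\ref{thm:blocks} gives $\bOt{\sqrt{rn}/\eps}$ in the quantum
case. Is there an equally short proof of the stronger bound $\bOt{r/\eps}$ of
\citet{HLZWZ}?
\item Can the factor $L^2\log(2L)$ in Theorem~\ref{thm:blocks} be removed?
\end{itemize}

\appendix

\section{Derivation of the series}\label{apx:series}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
The expansion $-\ln(1-z)=\sum_{k\ge1}z^k/k$ holds for $|z|\le1$, $z\ne1$. Its real
part at $z=\mathrm e^{2\mathrm i\theta}$ reads
\[
\sum_{k\ge1}\frac{\cos(2k\theta)}k=-\ln(2\sin\theta)=-\frac12\ln(4x).
\]
Put $y_k=\sin^2(k\theta)=(1-\cos(2k\theta))/2$. Then $y_0=0$, $y_1=x$, and
$y_{k+1}-2y_k+y_{k-1}=2x\cos(2k\theta)$. Since
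$\frac1{k-1}-\frac2k+\frac1{k+1}=\frac2{k^3-k}$, collecting the coefficient of
each $y_k$ gives, for $m\ge2$,
\[
2x\sum_{k=1}^m\frac{\cos(2k\theta)}k
=\sum_{k=1}^m\frac{y_{k+1}-2y_k+y_{k-1}}k
=-\frac32x+\sum_{k=2}^m\frac{2y_k}{k^3-k}+\frac{y_{m+1}}m-\frac{y_m}{m+1}.
\]
As $m\to\infty$, the left-hand side tends to $x\ln(1/x)-x\ln4$, and the last two
terms tend to zero.
\end{proof}

\end{document}
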